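# Kronecker Covariance Posteriors Are Easy to Sample over ℂ and NP-Hard to Sample over ℝ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling for Gaussian arrays whose covariance is a Kronecker product. With complex-valued factors, we prove that the standard Gibbs sampler mixes in polynomial time, for every bounded dataset, every starting point and any fixed number of factors. With three real-valued factors, the same sampler can need exponentially many steps, and approximate sampling by any method is NP-hard. Both posteriors are geodesically log-concave, so that property does not imply efficient sampling on positive definite matrices.

## 1 Introduction

In Euclidean space, convexity makes both optimization and sampling tractable. Many learning problems over covariance matrices are convex only along the geodesics of the positive definite cone. A basic example is the array normal model, in which the covariance of a matrix or tensor is a Kronecker product with one factor per mode. It is used in multi-task learning, relational data analysis and signal processing [1, 2, 3]. Geodesic convexity has led to strong guarantees for its maximum likelihood estimator [4, 5]. Bayesian inference relies instead on a Gibbs sampler that redraws one factor at a time [2, 6]. To our knowledge, it has been open whether this sampler, or any other, runs in polynomial time on every dataset.

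We show that the answer depends on the field.

> *Over ℂ, the Gibbs sampler mixes in polynomial time on every bounded dataset. Over ℝ, sampling the posterior is NP-hard for three-way arrays.*

Two features of the problem make this unexpected.

- The negative log-posterior is geodesically convex over both fields, so neither version has a spurious local minimum. The real obstruction comes from volume.
- The complex result needs no assumption on the sample size or on how the data were generated. The maximum likelihood estimator need not exist. In particular, the result covers the very datasets that are hard over ℝ.

For a fixed number of factors, our upper bound is polynomial in the dimensions, the sample size, the prior degrees of freedom and the magnitude of the data. The hard real instances have entries bounded by an absolute constant.

The complex model is also available for real data. If $x,x'$ are independent centered real Gaussian arrays with covariance $\Sigma$, then $(x+ix')/\sqrt2$ is a circular complex Gaussian array with covariance $\Sigma$. Pairing the samples and letting the prior range over Hermitian factors therefore gives a correctly specified model with a tractable posterior.

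We also exhibit the mechanism behind the separation. A small real gadget stores a bit, and no complex posterior can reproduce it. The gadget needs three factors. We do not resolve the real model with two factors.

### 1.1 Related Work

Wiesel [4] showed that the Kronecker likelihood is geodesically convex. Améndola et al. [7] related its maximization to norm minimization over a group orbit, for which Bürgisser et al. [8] developed general algorithms. Franks et al. [5] proved nearly optimal sample complexity, and fast convergence of alternating maximization, for data drawn from the model. These results concern point estimates. The Gibbs sampler that we analyze is due to Hoff [2].

Goyal and Shetty [9] gave sampling guarantees for geodesically convex sets in manifolds of non-negative curvature, a hypothesis that excludes the positive definite cone. Analyses of Riemannian Langevin algorithms allow negative curvature, but their rates rest on a dissipativity condition or a log-Sobolev constant [10, 11]. Negative curvature is known to obstruct acceleration in optimization [12]. Separations between sampling and optimization are known for specially constructed nonconvex functions [13]. Our hardness result holds for a standard posterior that is geodesically log-concave.

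General bounds for Gibbs samplers assume Euclidean log-concavity [14], or take an isoperimetric inequality as input [15]. We obtain such an inequality from Hörmander's $L^2$ estimate [16]. Combining that estimate with circular symmetry goes back to work on the complex Prékopa theorem [17, 18]. Related arguments recently gave Poincaré inequalities for planar Coulomb gases [19, 20, 21]. Lemma 7 below is this known argument. Our contributions are its application to the Kronecker posterior, the resulting mixing bound, and the real lower bounds. The last step of the lower bounds follows the usual treatment of the hard-core model [22].

## 2 Preliminaries

This section fixes notation and states the analytic tool that we use. Other standard facts are collected in Appendix G.

### 2.1 Notations

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. Put $\kappa=1/2$ over $\mathbb R$ and $\kappa=1$ over $\mathbb C$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $M^*$ for the conjugate transpose. A standard Gaussian matrix over $\mathbb F$ has density proportional to $e^{-\kappa|Z|^2}$. Gradients on $\mathbb C^p$ are real gradients on $\mathbb R^{2p}$.

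### 2.2 Positive definite matrices

Let $\mathcal P_d$ be the cone of $d\times d$ positive definite matrices over $\mathbb F$. Its Riemannian volume $\mathrm{vol}(d\Theta)$ is $(\det\Theta)^{-(d+1)/2}d\Theta$ over $\mathbb R$ and $(\det\Theta)^{-d}d\Theta$ over $\mathbb C$. It is invariant under $\Theta\mapsto g\Theta g^*$ for invertible $g$. The geodesics are the curves $t\mapsto ge^{tH}g^*$ with $H$ Hermitian. A measure $e^{-V}\mathrm{vol}$ is *geodesically log-concave* if $V$ is convex along geodesics.

If $Z$ is an $N\times d$ standard Gaussian matrix with $N\ge d$, then $M^{-1/2}Z^*ZM^{-1/2}$ has the Wishart law
$$
\mathcal W(N,M^{-1})(d\Theta)=C_{N,d}\,(\det M\det\Theta)^{\kappa N}e^{-\kappa\operatorname{tr}(M\Theta)}\,\mathrm{vol}(d\Theta). \tag{1}
$$

### 2.3 Hörmander's estimate

A smooth real function $\varphi$ on $\mathbb C^p$ is *plurisubharmonic* if the matrix $(\partial^2\varphi/\partial z_j\partial\bar z_k)$ is positive semidefinite. If $F$ is a holomorphic vector-valued map, then $|F|^2$ is plurisubharmonic.

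We use the following case of Hörmander's theorem [16]. Let $\Omega\subseteq\mathbb C^p$ be open and convex, and let $\psi=|z|^2+\varphi$ with $\varphi$ plurisubharmonic. Let $\omega=\sum_j\omega_j\,d\bar z_j$ be $\bar\partial$-closed, with coefficients in $L^2(\Omega,e^{-\psi})$. Then $\bar\partial u=\omega$ has a solution satisfying
$$
\int_\Omega|u|^2e^{-\psi}\le\int_\Omega\sum_j|\omega_j|^2e^{-\psi}. \tag{2}
$$

## 3 Main Results

The model and the sampler are defined in the same way over both fields.

**Definition 1.** Let $K\ge2$ and $D=d_1\cdots d_K$. The data $x_1,\dots,x_n\in\mathbb F^{d_1}\otimes\cdots\otimes\mathbb F^{d_K}$ are modeled as independent centered Gaussians with precision matrix $\Theta_1\otimes\cdots\otimes\Theta_K$. The factors have independent priors $\mathcal W(\nu_a,I)$, with integers $\nu_a\ge d_a$. With $N_a=\nu_a+nD/d_a$, the posterior is
$$
\pi(d\Theta)\propto\exp\Big(-\kappa\sum_{i=1}^n x_i^*(\Theta_1\otimes\cdots\otimes\Theta_K)x_i\Big)\prod_{a=1}^K\mathcal W(N_a,I)(d\Theta_a). \tag{3}
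$$
A *sweep* of the Gibbs sampler redraws $\Theta_1,\dots,\Theta_K$ in order from their conditional laws, which are Wishart. We write $T$ for its Markov operator.

Other prior scale matrices reduce to the identity by a change of basis in each mode. The posterior is geodesically log-concave: along a geodesic, the log-determinants are affine and the other terms are non-negative combinations of exponentials.

By (1), the posterior is the law of $(W_a^*W_a)_{a\le K}$ when the matrices $W_a\in\mathbb F^{N_a\times d_a}$ have joint density proportional to
$$
e^{-\kappa(|W|^2+\varphi(W))},\qquad \varphi(W)=\sum_i|(W_1\otimes\cdots\otimes W_K)x_i|^2. \tag{4}
$$
We denote this law by $\pi$ as well. The determinants in the likelihood have been absorbed into the number of rows. Over $\mathbb C$, what remains is plurisubharmonic.

Let $X_{(a)}$ be the $d_a\times(nD/d_a)$ matrix obtained by unfolding all the data along mode $a$. Put
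$$
\sigma=\max_a\|X_{(a)}\|^2,\qquad N_*=\max_b\prod_{a\ne b}N_a,\qquad p=\sum_aN_ad_a,\qquad R=16+2\log(2K).
$$

**Theorem 2.** *Let $\mathbb F=\mathbb C$, let the data be arbitrary, and set*
$$
\Gamma=9+2K(K-1)R^{K-2}\sigma N_*.
$$

*(a) Every $C^1$ function $f\in L^2(\pi)$ of $W$ that depends only on $\Theta$ satisfies $\operatorname{Var}_\pi f\le\frac14\mathbb E_\pi|\nabla f|^2$.*

*(b) Every $f\in L^2(\pi)$ of $\Theta$ satisfies $\operatorname{Var}_\pi(Tf)\le(1-1/\Gamma)\operatorname{Var}_\pi f$.*

*(c) For $0<\delta<1$ and every starting point, the Gibbs sampler is within total variation distance $\delta$ of $\pi$ after $t$ sweeps whenever*
$$
t\ge2+\Gamma\Big[p\log\big(1+\sigma(4p/\delta)^{K-1}\big)+2\log(1/\delta)\Big].
$$

*Proof.* See Appendix B. ∎

The constant in (a) does not depend on the data or on any dimension. It is attained by $f=|W|^2$ when the data vanish. For matrix-valued data, $\Gamma=9+4\sigma\max(N_1,N_2)$.

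The next theorem shows that the real model admits no such guarantee, even for a weak notion of sampling. Call two tuples $\Theta,\widehat\Theta$ *close* if $\frac12\Theta_a\preceq\widehat\Theta_a\preceq2\Theta_a$ for all $a$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider instances with $\mathbb F=\mathbb R$, $K=3$, $d_a=\nu_a=d$, $n\le Cd$, and rational data entries of absolute value at most $C$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, on every such instance, a tuple that can be coupled with a draw from $\pi$ so that the two are close with probability at least $1/2$.*

*(b) For infinitely many $d$, there is such an instance on which the Gibbs sampler, from its worst starting point, needs more than $2^{d/19}/13$ sweeps to reach total variation distance $1/4$.*

*Proof.* See Appendix C. ∎

## 4 Real-Valued Factors Can Store a Bit

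We now describe the gadget behind Theorem 3 and examine it over both fields. Let
$$
J=\operatorname{diag}(-1,1,1,1,1,1),\qquad \ell_\pm=(1,\pm2,0,0,0,0)^T,\qquad q_\pm(A)=\ell_\pm^TA\ell_\pm.
$$
The variables are real matrices $A_0,\dots,A_3\in\mathcal P_6$ and scalars $u_1,u_2,u_3>0$. The parameters $N,\tau,1/\varepsilon,s,\lambda$ are positive integers, with $N\ge6$. Let $\mu$ be the probability measure whose density, with respect to the product of the measures $\mathrm{vol}$, is proportional to
$$
(\det A_0\det A_3)^{N/2}(\det A_1\det A_2)^{N}(u_1u_2u_3)^{7N/2}\exp\Big(-\frac N2\sum_{j=1}^3u_j\big(1+\operatorname{tr}(A_{j-1}A_j)\big)-V\Big), \tag{5}
$$
where
$$
\begin{aligned}
V={}&\frac\varepsilon2\sum_{j=0}^3\operatorname{tr}A_j+\tau u_3\operatorname{tr}(JA_0JA_2)+\tau u_1\operatorname{tr}(JA_1JA_3)\\
&+\lambda\varepsilon\,u_1u_3\,q_+(A_0)+s\varepsilon^2u_3\,q_+(A_0)\,q_-(A_2).
\end{aligned}
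$$
The *outputs* of the gadget are $\xi=\varepsilon u_3q_-(A_0)$ and $\zeta=\varepsilon q_-(A_2)$. The first lemma places interacting copies of the gadget inside a posterior.

**Lemma 4.** *Fix positive integers $\tau,1/\varepsilon,s,\lambda,h$. Given a graph with $L$ vertices, maximum degree at most three and arbitrarily oriented edges, one can construct in polynomial time a real instance with $K=3$ and $d_a=\nu_a=d=19L$ such that:*

- *$L\le n\le CL$, and the data entries are rational and bounded by $C$, where $C$ depends only on the fixed parameters;*
- *there are $L$ copies of the gadget variables, and each variable is a positive multiple of a sum of principal submatrices of one factor;*
- *with $N=d+nd^2$, their posterior law is proportional to*
$$
w=\exp\Big(-h\sum_{\text{edges }(i,j)}\xi_i\zeta_j\Big)\,\mu^{\otimes L}. \tag{6}
$$

*Proof.* See Appendix D. ∎

For $0<\rho<1$, let $m_\rho=\rho\,\delta_0+(1-\rho)\,\mathrm{Exp}(1)$. A variable with this law is either switched off or of order one.

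**Lemma 5.** *Fix $\lambda$ and let $\rho=1/(\lambda+2)$. Take the limits $N\to\infty$, $\tau\to\infty$, $\varepsilon\to0$ and $s\to\infty$, in this order. Then the law of $(\xi,\zeta)$ under $\mu$ converges weakly to the law of $(Y,Y)$, where $Y\sim m_\rho$.*

*Proof.* See Appendix E. ∎

In the construction of Lemma 4, $\zeta=\operatorname{tr}(H\Theta_2)$ for a matrix $0\preceq H\preceq5I$. No such statistic behaves this way over $\mathbb C$.

**Lemma 6.** *Over $\mathbb C$, the law $m_\rho$ is not a weak limit of posterior laws of statistics $\operatorname{tr}(H\Theta_a)$ with $0\preceq H\preceq5I$, whatever the data and the dimensions.*

*Proof.* See Appendix F. ∎

We sketch why Lemma 5 holds. For large $N$, the scalars are nearly one, $A_2\approx A_0$, and $A_1\approx A_3\approx A_0^{-1}$. For large $\tau$, the matrix $A_0$ is nearly $J+2vv^T$, where $v$ lies in the hyperbolic space $\{v^TJv=-1,\ v_0>0\}$. The term with coefficient $s$ attracts $v$ to the two walls $v_0\pm2v_1=0$. Volume grows exponentially along each wall, so the mass settles far out on one wall or the other. The choice of wall is the stored bit.

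A point common to both walls would satisfy $v_2^2+\cdots+v_5^2=-1$. This equation has complex solutions but no real ones, which gives some intuition for the difference between the fields.

Given the bit, the interaction in (6) discourages adjacent gadgets from both being switched on. A posterior sample then reveals a nearly maximum independent set.

## Appendix A. Supporting Lemmas

Throughout Appendices A and B, $\mathbb F=\mathbb C$.

**Lemma 7.** *Let $\Omega\subseteq\mathbb C^p$ be nonempty, open and convex, and let $\varphi\ge0$ be smooth and plurisubharmonic. Suppose that $\Omega$ and $\varphi$ are invariant under $z\mapsto e^{i\theta}z$. Let $\pi_\Omega\propto e^{-|z|^2-\varphi}\mathbf 1_\Omega$. Then every real, invariant, $C^1$ function $f\in L^2(\pi_\Omega)$ satisfies*
$$
\operatorname{Var}_{\pi_\Omega}f\le\tfrac14\mathbb E_{\pi_\Omega}|\nabla f|^2.
$$

*Proof.* Assume that the right side is finite. Since $f$ is real, $\sum_j|\partial f/\partial\bar z_j|^2=\frac14|\nabla f|^2$. By (2), there is $u$ with $\bar\partial u=\bar\partial f$ and $\mathbb E|u|^2\le\frac14\mathbb E|\nabla f|^2$. The function $F=f-u$ is holomorphic.

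For $z\in\Omega$, the disc $\{cz:|c|\le1\}$ lies in $\Omega$. The mean value property and the invariance of $f$ give
$$
f(z)-F(0)=\frac1{2\pi}\int_0^{2\pi}u(e^{i\theta}z)\,d\theta.
$$
By Jensen's inequality and the invariance of the measure, $\operatorname{Var}f\le\mathbb E|f-F(0)|^2\le\mathbb E|u|^2$. ∎

We run the sampler in the coordinates (4). Let $B_a$ be the mode-$a$ unfolding of the data after $W_b$ has been applied in every mode $b\ne a$. Then
$$
\varphi(W)=|W_aB_a|^2,\qquad \|B_a\|^2\le\sigma\prod_{b\ne a}\|W_b\|^2.
$$
Updating block $a$ sets
$$
W_a'=Z_aM_a^{-1/2},\qquad M_a=I+B_aB_a^*,
$$
with a fresh standard Gaussian matrix $Z_a$. In a sweep from $W$ to $W'$, the matrix $B_a$ is evaluated at $W_1',\dots,W_{a-1}',W_{a+1},\dots,W_K$. Since $M_a$ depends on these blocks only through their factors $\Theta_b$, this chain projects to the Gibbs sampler. Given everything before update $a$,
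$$
\mathbb E[W_a'^*W_a']=N_aM_a^{-1}\preceq N_aI. \tag{7}
$$
From now on, let
$$
\Omega=\{W:\|W_a\|^2<RN_a\text{ for all }a\},\qquad \Lambda=\tbinom K2R^{K-2}\sigma N_*.
$$

**Lemma 8.** *From any starting point, a sweep in any order ends at a point $W'$ with $\mathbb P(W'\in\Omega)\ge1/2$ and $\mathbb E|W'|^2\le p$.*

*Proof.* The second claim follows from (7). For the first, $\|W_a'\|\le\|Z_a\|$. Fact G.1 gives
$$
\|Z_a\|<\sqrt{8N_a}+\sqrt{\log 2K}\le\sqrt{RN_a}
$$
with probability at least $1-1/(2K)$. Take a union bound over $a$. ∎

**Lemma 9.** *If $f$ is bounded and measurable, then $Tf$ is smooth, and for $W\in\Omega$,*
$$
\tfrac14|\nabla Tf(W)|^2\le\Lambda\operatorname{Var}\big(f(W')\mid W\big).
$$

*Proof.* Let $\gamma$ be the standard Gaussian density on $\mathbb C^p$. The transition density of a sweep is
$$
k(W,W')=\gamma(W')\prod_a(\det M_a)^{N_a}e^{-|W_a'B_a|^2}. \tag{8}
$$
Locally uniformly in $W$, its derivatives in $W$ are bounded by a polynomial in $W'$ times $\gamma(W')$. We may therefore differentiate under the integral.

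Let a dot denote the derivative in $W$ along a direction $\Delta=(\Delta_1,\dots,\Delta_K)$, with $W'$ fixed. The score is $\dot k/k=\sum_aS_a$, where
$$
S_a=N_a\operatorname{tr}C_a-\operatorname{tr}(Z_aC_aZ_a^*),\qquad C_a=M_a^{-1/2}\dot M_aM_a^{-1/2}.
$$
Given the earlier updates, $S_a$ has mean zero and variance $N_a|C_a|^2$. Hence the $S_a$ are orthogonal.

We have $\dot M_a=\dot B_aB_a^*+B_a\dot B_a^*$, while $\|M_a^{-1/2}\|\le1$ and $\|M_a^{-1/2}B_a\|\le1$. Therefore $|C_a|\le2|\dot B_a|$.

Write $\dot B_a=\sum_{b>a}B_{ab}$, where $B_{ab}$ is $B_a$ with $W_b$ replaced by $\Delta_b$. The quantity $|B_{ab}|^2$ is linear and monotone in each $W_c'^*W_c'$ with $c<a$. Apply (7) successively for $c=a-1,\dots,1$. For the remaining blocks use $W_c^*W_c\preceq RN_cI$. This gives
$$
N_a\mathbb E|B_{ab}|^2\le R^{K-2}\Big(\prod_{c\ne b}N_c\Big)|\Delta_bX_{(b)}|^2\le R^{K-2}N_*\sigma|\Delta_b|^2.
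$$
Consequently,
$$
\mathbb E(\dot k/k)^2\le4\sum_a(K-a)\sum_{b>a}N_a\mathbb E|B_{ab}|^2\le4\Lambda|\Delta|^2.
$$
The derivative of $Tf$ along $\Delta$ is the covariance of $f(W')$ with $\dot k/k$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

**Step 1: The Poincaré inequality.** The map $W\mapsto((W_1\otimes\cdots\otimes W_K)x_i)_i$ is holomorphic and homogeneous. Thus $\varphi$ is plurisubharmonic and invariant under $W\mapsto e^{i\theta}W$. Every function of $\Theta$ is invariant too. Lemma 7, applied on the whole space, proves (a).

**Step 2: Controlling the variance inside $\Omega$.** By density, it suffices to prove (b) for bounded $f$. Let $g=Tf$, which is again a function of $\Theta$. Draw $W\sim\pi$ and obtain $W'$ by one sweep. Put
$$
\mathcal E=\mathbb E\big(f(W')-g(W)\big)^2=\operatorname{Var}_\pi f-\operatorname{Var}_\pi g.
$$
The set $\Omega$ is open, convex and invariant. Let $c$ be the mean of $g$ under $\pi_\Omega$. Lemmas 7 and 9 give
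$$
\mathbb E_\pi\big[(g-c)^2\mathbf 1_\Omega\big]\le\tfrac14\mathbb E_\pi\big[|\nabla g|^2\mathbf 1_\Omega\big]\le\Lambda\mathcal E. \tag{9}
$$

**Step 3: Removing the restriction.** Obtain $W''$ from $W'$ by a sweep in the reverse order. Each block update is self-adjoint in $L^2(\pi)$, so the reverse sweep is the adjoint of $T$. Hence $W$ and $W''$ are independent and identically distributed given $W'$. It follows that
$$
\mathbb E\big(g(W)-g(W'')\big)^2=2\,\mathbb E\operatorname{Var}\big(g(W)\mid W'\big)\le2\mathcal E.
$$
By Lemma 8, $\mathbb P(W''\in\Omega\mid W,W')\ge1/2$. Using (9),
$$
\begin{aligned}
\tfrac12\operatorname{Var}_\pi g&\le\mathbb E\big[(g(W)-c)^2\mathbf 1_\Omega(W'')\big]\\
&\le2\,\mathbb E\big(g(W)-g(W'')\big)^2+2\,\mathbb E\big[(g(W'')-c)^2\mathbf 1_\Omega(W'')\big]\\
&\le(4+2\Lambda)\mathcal E.
\end{aligned}
$$
Therefore $\operatorname{Var}_\pi f=\operatorname{Var}_\pi g+\mathcal E\le(9+4\Lambda)\mathcal E=\Gamma\mathcal E$, which is (b).

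**Step 4: Arbitrary starting points.** Now let $W$ and $W'$ be the states after the first and second sweeps. Put $r=4p/\delta$. By Lemma 8 and Markov's inequality, the event $\{|W|^2\le r,\ |W'|^2\le r\}$ has probability at least $1-\delta/2$.

In (8), the last block satisfies $|W_K'B_K|^2=\varphi(W')$. The density of $\pi$ is at least $\gamma e^{-\varphi}$, since $\varphi\ge0$. On the event above, we therefore have
$$
\frac{k(W,W')}{\pi(W')}\le\prod_a(\det M_a)^{N_a}\le(1+\sigma r^{K-1})^p=:e^{\beta}.
$$
So the law after two sweeps is the sum of a measure with density at most $e^\beta$ relative to $\pi$ and a measure of mass at most $\delta/2$. That density has $L^2(\pi)$ norm at most $e^{\beta/2}$.

Apply (b) to the indicator of an event, whose variance is at most $1/4$. After $t$ sweeps in total, the probability of the event differs from its posterior probability by at most
$$
\frac\delta2+\frac12e^{\beta/2}e^{-(t-2)/(2\Gamma)}.
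$$
This is at most $\delta$ when $t-2\ge\Gamma(\beta+2\log(1/\delta))$, which proves (c). ∎

## Appendix C. Proof of Theorem 3

**Step 1: Fixing the gadget.** Let $\eta_0$ and $c_0$ be the constants in Facts G.2 and G.3, and put $\eta=\min(\eta_0/4,\ c_0/24,\ 1/4)$. Choose an integer $\lambda$ so large that $\rho=1/(\lambda+2)$ satisfies $\rho\le1/100$ and $306\rho^\eta\le1/2$. Let $h=\rho^{-3}$, so that $e^{-h\rho^2}\le\rho$.

The limit law in Lemma 5 satisfies
$$
\mathbb P\big(\min(\xi,\zeta)\le16\rho\big)<17\rho,\qquad
\mathbb P\big(\xi,\zeta\in(4\rho,1)\big)>\tfrac12,\qquad
\mathbb P\big(\max(\xi,\zeta)<1/h\big)>\rho. \tag{10}
$$
The first event is closed and the other two are open. By the portmanteau theorem, (10) defines a weakly open set of laws. We can therefore fix $s$, then $\varepsilon$, then $\tau$, so that (10) holds under $\mu$ for all sufficiently large $N$. All these parameters are absolute constants.

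Apply Lemma 4 to a graph with $L$ vertices. Since $N\ge L^3$, (10) holds whenever $L$ is large enough, which we assume.

**Step 2: Samples encode large independent sets.** Let $\alpha$ be the independence number of the graph. For a vertex set $O$, let $e(O)$ count the edges inside $O$, and put $\operatorname{val}(O)=|O|-e(O)$. Define
$$
O(\Theta)=\{i:\min(\xi_i,\zeta_i)>4\rho\}.
$$
Call $O$ *admissible* for $\Theta$ if $\min(\xi_i,\zeta_i)>\rho$ for all $i\in O$ and $\min(\xi_i,\zeta_i)\le16\rho$ for all $i\notin O$.

The intersection of two admissible sets is admissible. If $\widehat\Theta$ is close to $\Theta$, then their outputs agree within a factor of four, so $O(\widehat\Theta)$ is admissible for $\Theta$.

Call $\Theta$ *bad* if some admissible set has $\operatorname{val}(O)\le\alpha-\eta L$. For a fixed $O$, (6) and (10) give
$$
w(O\text{ is admissible})\le(17\rho)^{L-|O|}e^{-h\rho^2e(O)}\le17^L\rho^{L-\operatorname{val}(O)}.
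$$
Summing over $O$ gives $w(\text{bad})\le34^L\rho^{L-\alpha+\eta L}$.

Let $U$ be any maximum independent set. Require the second event of (10) at the vertices of $U$, and the third event at all other vertices. Then $O(\Theta)=U$, and each of the at most $3L/2$ edges has $h\xi_i\zeta_j\le1$. Hence
$$
w\big(O(\Theta)=U\big)\ge2^{-L}e^{-3L/2}\rho^{L-\alpha}\ge9^{-L}\rho^{L-\alpha}.
$$
The total mass of $w$ is at most one. By the choice of $\rho$,
$$
\pi(\text{bad})\le2^{-L}\,\pi\big(O(\Theta)=U\big),\qquad \pi\big(O(\Theta)=U\big)\ge(\rho/9)^L. \tag{11}
$$

**Step 3: Hardness.** Suppose that an algorithm as in (a) outputs $\widehat\Theta$. With probability at least $1/2-2^{-L}$, it is close to a tuple that is not bad. In that case $\operatorname{val}(O(\widehat\Theta))>\alpha-\eta L$.

Delete one endpoint of every edge inside $O(\widehat\Theta)$. Since $\alpha\ge L/4$, this leaves an independent set of size greater than $(1-\eta_0)\alpha$. Independence can be checked, so this decides the gap problem of Fact G.2 with one-sided error. This proves (a).

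**Step 4: Slow mixing.** Take a graph from Fact G.3, with sides $U$ and $U'$. Both sides are maximum independent sets, and $\alpha=L/2$.

Let $\Theta$ not be bad, and write $O=O(\Theta)$. An edge leaves the symmetric difference $O\triangle U$ exactly when both or neither of its endpoints lie in $O$. The number of such edges is
$$
e(O)+e(O^c)=3(L/2-|O|)+2e(O)\le3\big(L/2-\operatorname{val}(O)\big)<3\eta L.
$$
The complement of $O\triangle U$ is $O\triangle U'$. By expansion, $\Theta$ belongs to one of the two disjoint sets
$$
\mathcal A=\{|O(\Theta)\triangle U|<L/8\},\qquad \mathcal A'=\{|O(\Theta)\triangle U'|<L/8\}.
$$
Relabel the sides so that $\pi(\mathcal A)\le1/2$.

Draw $\Theta\sim\pi$ and obtain $\Theta'$ by one sweep. At each update, given the other factors, the old and new values are independent draws from the same law $\mathcal W(N,M^{-1})$. For large $L$ we have $d\le N/400$. By Fact G.1, each draw then lies between $0.81NM^{-1}$ and $1.21NM^{-1}$, except with probability $2e^{-N/800}$. So $\Theta$ and $\Theta'$ are close, except with probability $12e^{-N/800}$.

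Suppose that they are close, that neither is bad, and that $\Theta\in\mathcal A$ while $\Theta'\notin\mathcal A$. Then $\Theta'\in\mathcal A'$. The set $O(\Theta)\cap O(\Theta')$ is admissible for $\Theta$ and has fewer than $L/4\le\alpha-\eta L$ vertices. This makes $\Theta$ bad, a contradiction. By (11) and $N\ge L^3$, for large $L$,
$$
\mathbb P(\Theta\in\mathcal A,\ \Theta'\notin\mathcal A)\le2\pi(\text{bad})+12e^{-N/800}\le3\cdot2^{-L}\pi(\mathcal A).
$$
By stationarity and a union bound, the chain started from $\pi(\cdot\mid\mathcal A)$ leaves $\mathcal A$ within $t$ sweeps with probability at most $3t2^{-L}$. For $t\le2^L/13$ this is less than $1/4$. Since $\pi(\mathcal A)\le1/2$, the distance to $\pi$ exceeds $1/4$ from some starting point. As $L=d/19$, this proves (b). ∎

## Appendix D. Proof of Lemma 4

Number the modes modulo three. For each vertex, place $A_j$ in mode $j$ and $u_j$ in mode $j+1$. Give these variables disjoint sets of coordinates, as follows.

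| Variable | Coordinates | Definition |
|---|---|---|
| $A_0,A_3$ | one block of size 6 each | the principal submatrix, divided by $\varepsilon$ |
| $A_1,A_2$ | two blocks of size 6 each | the sum of the two principal submatrices, divided by $\varepsilon$ |
| $u_1,u_2,u_3$ | seven coordinates each | the sum of the seven diagonal entries, divided by $N$ |

Each vertex uses 19 coordinates in each mode.

Under the product of Wishart laws in (3), disjoint principal submatrices are independent, because they involve disjoint columns of Gaussian matrices. A sum of $r$ such submatrices has law $\mathcal W(rN,I)$. By (1), this product measure supplies all the powers in (5), together with the terms $\frac N2u_j$ and $\frac\varepsilon2\operatorname{tr}A_j$.

Every other term in the exponents of (5) and (6) is trilinear, with one variable from each mode. For real symmetric $A,B$,
$$
\operatorname{tr}(AB)=\operatorname{vec}(I)^T(A\otimes B)\operatorname{vec}(I),\qquad
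\operatorname{tr}(JAJB)=\operatorname{vec}(J)^T(A\otimes B)\operatorname{vec}(J),
$$
$$
q_\pm(A)\,q_-(B)=(\ell_\pm\otimes\ell_-)^T(A\otimes B)(\ell_\pm\otimes\ell_-).
$$
After expanding the sums of blocks, these terms become between $L$ and $O(L)$ expressions of the form
$$
\frac c2\,y^T(\Theta_1\otimes\Theta_2\otimes\Theta_3)y.
$$
Here $y$ has integer entries of absolute value at most four, and
$$
c\in\{\varepsilon^{-2},\ 2\tau\varepsilon^{-2}/N,\ 2\lambda/N^2,\ 2s/N,\ 2h/N\}.
$$

The number of expressions does not depend on $N$. Let $n$ be four times that number, and set $N=d+nd^2$, which is the value of $N_a$ in Definition 1.

Each $cN^2$ is an integer of size $O(N^2)$. By Lagrange's theorem it equals $b_1^2+\cdots+b_4^2$ for integers $b_k$, which exhaustive search finds in polynomial time. Include the four samples $(b_k/N)y$. Their entries are bounded by $4\sqrt c$, and together they contribute the required expression to (3). ∎

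## Appendix E. Proof of Lemma 5

**Step 1: The limit $N\to\infty$.** By (1), the measure (5) without the factor $e^{-V}$ is a constant multiple of the following measure. Let $A_0$ have the infinite measure $\mathrm{vol}$. Independently draw $u_j\sim\chi^2_N/N$ and $G_j\sim\mathcal W(N,I/N)$ for $j=1,2,3$, and set
$$
A_j=u_j^{-1}A_{j-1}^{-1/2}G_jA_{j-1}^{-1/2}.
$$
Indeed, the conditional density of $A_j$ is a constant times
$$
(u_j^6\det A_{j-1}\det A_j)^{N/2}e^{-\frac N2u_j\operatorname{tr}(A_{j-1}A_j)},
$$
and the density of $u_j$ is a constant times $u_j^{N/2}e^{-Nu_j/2}$, both with respect to $\mathrm{vol}$.

Fix $A_0=A$. As $N\to\infty$, we have $u_j\to1$ and $(A_1,A_2,A_3)\to(A^{-1},A,A^{-1})$ in probability. Both outputs tend to $\varepsilon q_-(A)$, and $V$ tends to $V_0(A)+\tau c(A)$, where
$$
V_0(A)=\varepsilon(\operatorname{tr}A+\operatorname{tr}A^{-1})+\lambda\varepsilon q_+(A)+s\varepsilon^2q_+(A)q_-(A),
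$$
$$
c(A)=\operatorname{tr}\big((AJ)^2\big)+\operatorname{tr}\big((AJ)^{-2}\big).
$$
Since $V\ge0$, bounded convergence applies to $\mathbb E[f(\xi,\zeta)e^{-V}\mid A_0=A]$ for every bounded continuous $f$.

To integrate over $A$, we need a dominating function. Testing $A_1$ on a top eigenvector of $A^{-1}$ gives $\operatorname{tr}A_1\ge\|A^{-1}\|/X$, where $X$ is a ratio of two independent $\chi^2_N$ variables. The moment $\mathbb EX^{21}$ is bounded uniformly for $N\ge100$. Using $e^{-y}\le21!\,y^{-21}$,
$$
\mathbb E[e^{-V}\mid A_0=A]\le C_\varepsilon\,e^{-\varepsilon\operatorname{tr}A/2}\,\|A^{-1}\|^{-21}.
$$
This is integrable, because $\mathrm{vol}(dA)=(\det A)^{-7/2}dA\le\|A^{-1}\|^{21}dA$.

Hence $(\xi,\zeta)$ converges in law to $(\varepsilon q_-(A),\varepsilon q_-(A))$, where $A$ has law proportional to $e^{-V_0-\tau c}\,\mathrm{vol}$. The same estimate shows that $e^{-V_0}\mathrm{vol}$ is a finite measure.

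**Step 2: Hyperbolic coordinates.** Index coordinates by $0,\dots,5$. Let $\mathbb H=\{v:v^TJv=-1,\ v_0>0\}$, with its Lorentz-invariant measure $dv$. Let $g_v$ be the Lorentz boost taking $e_0$ to $v$. It depends smoothly on $v$, and satisfies $g_{e_0}=I$ and $g_vJg_v^T=g_v^TJg_v=J$. Let $\mathcal Q$ be the set of matrices in $\mathcal P_6$ that commute with $J$.

We claim that $(v,Q)\mapsto A=g_vQg_v^T$ is a diffeomorphism from $\mathbb H\times\mathcal Q$ onto $\mathcal P_6$. The matrix $AJ$ is similar to $A^{1/2}JA^{1/2}$, so it has exactly one negative eigenvalue $-b$, and this eigenvalue is simple. Its eigenvector $v$ satisfies
$$
-b\,v^TJv=(Jv)^TA(Jv)>0.
$$
It can thus be normalized uniquely to lie in $\mathbb H$, and it then depends smoothly on $A$. The matrix $Q=g_v^{-1}Ag_v^{-T}$ satisfies $Qe_0=be_0$, so $Q\in\mathcal Q$. Conversely, $g_vQg_v^TJv=-Q_{00}v$ for $Q\in\mathcal Q$. This proves the claim.

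Write $\mathrm{vol}=m(v,Q)\,dv\,dQ$, where $m$ is smooth and positive. A Lorentz transformation $g$ preserving $\mathbb H$ acts by
$$
(v,Q)\mapsto(gv,\ kQk^T),\qquad k=g_{gv}^{-1}\,g\,g_v\in O(5).
$$
This action preserves both $\mathrm{vol}$ and $dv\,dQ$, so it preserves $m$. Applying $g_v$ to the point $(e_0,Q)$ shows that $m$ does not depend on $v$.

**Step 3: The limit $\tau\to\infty$.** Since $AJ=g_v(QJ)g_v^{-1}$, we have $c(A)=\operatorname{tr}Q^2+\operatorname{tr}Q^{-2}$. This function has compact sublevel sets in $\mathcal Q$ and is minimized only at $Q=I$. The measure $e^{-V_0}\mathrm{vol}$ is finite and has full support. Therefore $Q\to I$ in probability as $\tau\to\infty$.

At $Q=I$,
$$
A=J+2vv^T,\qquad \operatorname{tr}A=\operatorname{tr}A^{-1}=4v_0^2+2,\qquad q_\pm(A)=3+2(v_0\pm2v_1)^2.
$$
Given $Q$, the law of $v$ is proportional to $e^{-V_0}dv$ and does not depend on $\tau$. For $Q\succeq I/2$, the function $e^{-V_0}$ is at most $e^{-2\varepsilon v_0^2}$, which is integrable on $\mathbb H$. By dominated convergence, $A$ converges in law to $J+2vv^T$, where $v$ has law proportional to $e^{-V_0(J+2vv^T)}dv$.

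**Step 4: The limit $\varepsilon\to0$.** Up to a constant, $dv$ is the measure $\delta(v^TJv+1)$ on $\{v_0>0\}$. Integrating out the four coordinates $v_2,\dots,v_5$ leaves a density proportional to $(v_0^2-v_1^2-1)_+$.

Put $y=\sqrt{2\varepsilon}(v_0+2v_1)$ and $z=\sqrt{2\varepsilon}(v_0-2v_1)$. The output is $3\varepsilon+z^2$. The pair $(y,z)$ lies in the cone $\mathcal C=\{3y+z>0,\ y+3z>0\}$, with density proportional to
$$
\big((3y+z)(y+3z)-32\varepsilon\big)_+\exp\big(-(y+z)^2-\lambda y^2-s(3\varepsilon+y^2)(3\varepsilon+z^2)\big).
$$
On $\mathcal C$ we have $y+z\ge\frac23\max(|y|,|z|)$, so dominated convergence applies. As $\varepsilon\to0$, the output converges in law to $z^2$ under the density proportional to
$$
F_s(y,z)=\mathbf 1_{\mathcal C}\,(3y+z)(y+3z)\exp\big(-(y+z)^2-\lambda y^2-sy^2z^2\big).
$$

**Step 5: The limit $s\to\infty$.** On the part of $\mathcal C$ where $|y|\le|z|$, we have $z>0$. Substitute $y=r/(\sqrt s\,z)$. In the variables $(r,z)$, the measure $\sqrt s\,F_s\,dy\,dz$ has density at most $16z\,e^{-4z^2/9-r^2}$, and this density converges pointwise to $3z\,e^{-z^2-r^2}$. This part therefore has limiting mass $3\sqrt\pi/2$, and on it $z^2$ converges in law to $\mathrm{Exp}(1)$.

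On the part where $|z|<|y|$, substitute $z=r/(\sqrt s\,y)$. The same domination applies with the variables exchanged, and the limiting density is $3y\,e^{-(1+\lambda)y^2-r^2}$. This part has limiting mass $3\sqrt\pi/(2(1+\lambda))$, and on it $z^2\to0$ in probability.

After normalization, the second part has probability $1/(\lambda+2)=\rho$. The limit law is $m_\rho$. ∎

## Appendix F. Proof of Lemma 6

Let $Y=\operatorname{tr}(H\Theta_a)=\operatorname{tr}(W_aHW_a^*)$. Then $|\nabla Y|^2=4|W_aH|^2\le20Y$. Let $f$ be smooth, with $f'$ compactly supported in $(0,\infty)$. Theorem 2(a) gives
$$
\operatorname{Var}f(Y)\le5\,\mathbb E\big[Yf'(Y)^2\big].
$$
Both sides involve only bounded continuous functions of $Y$, so the inequality passes to weak limits.

Let $\chi$ be a smooth increasing step that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Take $f(y)=\chi(k^{-1}\log y)$, with $f(0)=0$. Under $m_\rho$, as $k\to\infty$, the left side tends to $\rho(1-\rho)>0$. The right side is at most $5\|\chi'\|_\infty^2/k$, which tends to zero. So $m_\rho$ violates the inequality. ∎

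## Appendix G. Additional Preliminaries

**Fact G.1 (Gaussian matrices [23]).** Let $Z$ be a real standard Gaussian $N\times d$ matrix with $d\le N$. Then $\mathbb E\|Z\|\le\sqrt N+\sqrt d$. With probability at least $1-2e^{-r^2/2}$, all its singular values lie within $\sqrt d+r$ of $\sqrt N$.

A complex standard Gaussian matrix is $Z=(Z_1+iZ_2)/\sqrt2$, with independent real standard Gaussian $Z_1,Z_2$. Its norm has mean at most $\sqrt{8N}$ and is $2^{-1/2}$-Lipschitz in $(Z_1,Z_2)$. Gaussian concentration gives $\mathbb P(\|Z\|\ge\sqrt{8N}+r)\le e^{-r^2}$.

**Fact G.2 (Independent sets [24]).** Maximum independent set is APX-complete on graphs of maximum degree three. By the PCP theorem, there is thus a constant $\eta_0>0$ for which the following problem is NP-hard. Given such a graph and an integer $k$, distinguish independence number at least $k$ from independence number at most $(1-\eta_0)k$.

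**Fact G.3 (Expanders; see, for example, [25]).** There are a constant $c_0>0$ and arbitrarily large 3-regular bipartite graphs with the following property. If the graph has $L$ vertices, then at least $c_0\min(|O|,L-|O|)$ edges leave every vertex set $O$.
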